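\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newmdtheoremenv{fthm}[thm]{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\abs}{abs}

\begin{document}

\title{Exponential Conservatism of the Small-Gain Test for\\ Finite-Memory Nonlinear Plants with LTI Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cyrus and Lessard showed that the small-gain condition is necessary for robust boundedness of an arbitrary nonlinear plant, even if the uncertainty is required to be linear. We determine how much of this converse survives when the uncertainty must also be causal and time-invariant. For discrete-time, time-invariant plants with memory $L$, the true robustness margin exceeds the small-gain margin by a worst-case factor of $2^{\Theta(L)}$. For incremental gains we find the exact exponential rate: up to a polynomial in $L$, the factor is $\delta^L$, where $\delta=1.7916\ldots$ is Boyd's constant for products of polynomials. One rectifier between two filters attains this rate, and no plant of any input or output dimension exceeds it.
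\end{abstract}

\section{Introduction}

Since the work of Zames~\cite{zames}, robust stability has been studied through the feedback interconnection
\begin{equation}\label{loop}
e_1=u_1+y_2,\qquad y_1=Ge_1,\qquad e_2=u_2+y_1,\qquad y_2=\Phi e_2
\end{equation}
of a known plant $G$ and an uncertain system $\Phi$. The small-gain theorem certifies the loop whenever the gain of $\Phi$ is below $1/\norm{G}$. A converse theorem says that this margin cannot be enlarged, and the converse gets stronger as the class of permitted $\Phi$ gets smaller.

Cyrus and Lessard~\cite{cl} proved a converse with an unusual feature: $G$ can be any nonlinear relation, and yet a \emph{linear} $\Phi$ is enough \cite[\S2.3]{cl}. They first find worst-case signals and then interpolate them by a linear $\Phi$. They also observe that this $\Phi$ need not be causal, and that converses for dynamical systems usually assume more, such as $G$ and $\Phi$ both being linear and time-invariant (LTI) \cite[\S3]{cl}.

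Can we keep the nonlinear plant and still ask for a causal LTI uncertainty? This is the usual model of neglected linear dynamics, so the question is whether the gain of a nonlinear plant says anything about its tolerance to such dynamics. For plants with finite memory it does, but only up to a factor exponential in the memory.

\paragraph{Main contribution:}
Theorem~\ref{thm:main} in Section~\ref{sec:main} bounds the ratio between the true margin and the small-gain margin for discrete-time, time-invariant plants with memory $L$. An explicit plant has ratio at least $\delta^L/4$, where
\begin{equation}\label{delta}
\delta:=\exp\Bigl(\frac{2}{\pi}\int_0^{\pi/2}\log\bigl(2\cos\tfrac{\theta}{2}\bigr)\,d\theta\Bigr)=1.7916\ldots
\end{equation}
Most of the work lies in the upper bounds, which require an LTI destabilizer for \emph{every} such plant. For incremental gains, the upper bound matches the example up to a polynomial factor. For ordinary gains, we obtain $8^L$ times a polynomial without assuming continuity of the plant, and the exact base remains open.

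In Section~\ref{sec:periodic}, we show that allowing $\Phi$ to have period $N$ replaces $L$ by $L/N$, up to rounding.

\begin{table}[t]
\centering\small
\caption{Converse small-gain results. The last column is the worst-case ratio of the true margin to the small-gain margin, so a value of 1 means that the test is exact.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
\textbf{Reference} & $G$ & $\Phi$ & \textbf{Ratio}\\
\midrule
Zhou et al.~\cite[Thm.~9.1]{zhou} & LTI & causal LTI & $1$\\
Shamma~\cite{shamma} & nonlinear, fading memory & causal, time-varying & $1$\\
Cyrus \& Lessard~\cite{cl} & any relation & linear relation & $1$\\
\midrule
Present work & nonlinear, memory $L$ & causal LTI & $2^{\Theta(L)}$\\
Present work, incremental & nonlinear, memory $L$ & causal LTI & $\delta^{L+O(\log L)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

Table~\ref{tab} compares the closest converse results.

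\paragraph{Sufficient results.}
Small-gain and conic sector theorems~\cite{zames} make no use of time-invariance. A scalar LTI uncertainty commutes with filters, which leads to the sharper tests based on frequency-dependent scalings and integral quadratic constraints~\cite{doyle,mr}. Our example uses this familiar mechanism. The issue here is how large the improvement can be, by this mechanism or any other.

\paragraph{Necessary and sufficient results.}
For LTI plants, an LTI destabilizer exists whenever the small-gain test fails~\cite{zhou}, and Khong and Kao~\cite{kk} extend this to a class of integral quadratic constraints. Khong and van der Schaft~\cite{ks} treat linear plants with time-varying uncertainty. For nonlinear plants with fading memory, Shamma~\cite{shamma} proves necessity using a time-varying perturbation. The plant in~\cite{cl} is unrestricted, and no time structure is imposed on $\Phi$. We know of no earlier upper bound on the ratio for nonlinear plants and LTI uncertainty.

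\paragraph{Tools.}
The constant $\delta$ comes from an inequality of Boyd~\cite{boyd}; see also \cite[Eqs.~(1.8)--(1.9)]{pr}. It states that complex polynomials $p,q$ with $\deg(pq)\le L$ satisfy
\begin{equation}\label{boyd}
\norm{p}_\infty\norm{q}_\infty\le\delta^L\norm{pq}_\infty,
\end{equation}
where $\norm{\cdot}_\infty$ is the maximum modulus on the unit circle. The factorization in our example is the standard one showing that $\delta$ is optimal in~\eqref{boyd}. We also combine experiments by placing them far apart in time, an idea used in~\cite{shamma,mt}.

\subsection{Notation}

\paragraph{Preliminaries.}
Signals are real vector-valued sequences on $\Z$, and time intervals are sets of integers. We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the $\ell_2$ norm, and $\norm{\cdot}_T$ for the $\ell_2$ norm on $[0,T]$. A finitely supported signal is identified with the Laurent polynomial $x(z)=\sum_t x_tz^t$. Thus $z$ is the unit delay, $vz^s$ is an impulse of value $v$ at time $s$, and convolution $*$ is multiplication. For a signal of period $n$ and $z^n=1$, we set $\hat x(z):=\sum_{t=0}^{n-1}x_tz^t$.

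\paragraph{Plants.}
A \emph{plant with memory $L$} is a map of the form
\[
(Gx)_t=g(x_{t-L},\dots,x_t),\qquad g:(\R^{m})^{L+1}\to\R^{m'},\quad g(0)=0.
\]
We call $(x_{t-L},\dots,x_t)$ the \emph{window} of $x$ at time $t$, and denote its length by $\Lambda:=L+1$. The gain and incremental gain are the following suprema over finitely supported signals:
\[
\norm{G}:=\sup_{x\ne0}\frac{\norm{Gx}}{\norm{x}},\qquad
\norm{G}_\Delta:=\sup_{x\ne x'}\frac{\norm{Gx-Gx'}}{\norm{x-x'}}.
\]

\paragraph{Margins.}
Solutions of~\eqref{loop} vanish for $t<0$. The loop is \emph{bounded} with constant $\gamma$ if $\norm{y}_T\le\gamma\norm{u}_T$ for all solutions and all $T$. It is \emph{incrementally bounded} if $\norm{y-y'}_T\le\gamma\norm{u-u'}_T$ for all pairs of solutions and all $T$. The \emph{margin} $\rho(G)$ is the supremum of the $r\ge0$ for which one constant $\gamma$ bounds the loop for every causal LTI $\Phi$ of gain at most $r$. The margin $\rho_\Delta(G)$ is defined likewise using incremental boundedness. In the language of~\cite{cl}, the sector is $M=\mathrm{diag}(r^2,-1)$.

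\section{Results for time-invariant uncertainty}\label{sec:main}

An exact converse would give $\rho(G)\norm{G}=1$. Our main result describes how large this product can be.

\begin{fthm}\label{thm:main}
Let $G$ be a plant with memory $L$ and any input and output dimensions.
\begin{enumerate}[(i)]
\item If $0<\norm{G}_\Delta<\infty$, then
\[
1\le\rho_\Delta(G)\norm{G}_\Delta\le 2^{18}(L+1)^9\,\delta^L.
\]
\item If $0<\norm{G}<\infty$, then
\[
1\le\rho(G)\norm{G}\le 2^{30}(L+1)^7\,8^L.
\]
\item For each $L\ge1$, there is a scalar plant $G_L$ with memory $L$ and finite incremental gain such that
\[
\rho(G_L)\norm{G_L}\ge\tfrac14\delta^L
\qquad\text{and}\qquad
\rho_\Delta(G_L)\norm{G_L}_\Delta\ge\tfrac14\delta^L.
\]
\end{enumerate}
\end{fthm}

The left-hand inequalities in (i) and (ii) are the small-gain theorem. Item (iii) limits every converse with LTI uncertainty, and (i) shows that in the incremental setting this limit is reached up to a polynomial factor. We have not optimized the polynomial factors.

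\begin{rem}
Both settings fall within~\cite{cl}. For linear $\Phi$, the difference of two solutions of~\eqref{loop} solves the loop formed by $\Phi$ and the relation $\{(x-x',Gx-Gx')\}$, whose gain is $\norm{G}_\Delta$.
\end{rem}

\begin{rem}
Each upper bound is proved with a single strictly causal $\Phi$ of finite impulse response (FIR). The resulting loop is well-posed, and Theorem~\ref{thm:main} remains true if $\gamma$ is allowed to depend on $\Phi$.
\end{rem}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}\label{sec:example}

Factor $1+z^L=p(z)q(z)$ into real monic polynomials, where $p$ takes the roots with $\mathrm{Re}\,\zeta\le0$ and $q$ takes the others. With $\abs$ denoting the samplewise absolute value, define
\[
G_Lx:=p*\abs(q*x).
\]
This plant has memory $L$ and incremental gain at most $\norm{p}_\infty\norm{q}_\infty$.

The input $x_t=(-1)^t$ produces the constant output $p(1)|q(-1)|$. Long truncations of this input therefore give
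\[
\norm{G_L}_\Delta\ge\norm{G_L}\ge|p(1)q(-1)|=\prod_{\zeta^L=-1}\max\{|1-\zeta|,|1+\zeta|\}.
\]
On the unit circle, the function $\log\max\{|1-\zeta|,|1+\zeta|\}$ has mean $\log\delta$ and total variation $2\log2$. The roots are the midpoints of $L$ equal arcs. On each arc, the midpoint value differs from the mean by at most half the variation on that arc. Summing, we find that the product is at least $\delta^L/2$.

Now let $\Phi$ be causal and LTI with gain at most $r<\frac12$. For a solution of~\eqref{loop}, set $w=q*e_1$. Since $\Phi$ commutes with convolution by $p$ and $q$,
\[
w=q*(u_1+\Phi u_2)+(1+z^L)*\Phi\abs(w).
\]
For two solutions, it follows that
\[
(1-2r)\norm{w-w'}_T\le\norm{q}_\infty\bigl(\norm{u_1-u_1'}_T+r\norm{u_2-u_2'}_T\bigr).
\]
Because $y_1=p*\abs(w)$ and $y_2=\Phi(u_2+y_1)$, the loop is incrementally bounded, uniformly in $\Phi$. Comparing with the zero solution shows it is also bounded. Both margins are thus at least $\frac12$, which proves (iii).\qed

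For instance, $L=4$ gives $p=1+\sqrt2z+z^2$ and $q=1-\sqrt2z+z^2$. The small-gain test certifies the radius $(2+\sqrt2)^{-2}\approx0.086$, whereas the true margin is at least $0.5$.

\subsection{Interpolation by LTI systems}

For the upper bounds, we follow~\cite{cl} in treating interpolation separately from the search for worst-case signals. An LTI interpolant needs one inequality at each frequency in place of a single energy inequality.

\begin{defn}
A \emph{witness of level $r$} for $G$ consists of distinct signals $x,x'$ of a common period $n$ and a unit vector $f$, such that $d:=x-x'$ and $w:=f^\tp(Gx-Gx')$ satisfy
\begin{equation}\label{witness}
|\hat d(z)|\le r\,|\hat w(z)|\qquad\text{whenever }z^n=1.
\end{equation}
The witness is \emph{unforced} if $x'=0$.
\end{defn}

\begin{lem}[interpolation]\label{lem:interp}
If $G$ has a witness of level $r$, then there is a strictly causal FIR system $\Phi$ of gain at most $r$ for which the loop is not incrementally bounded. If the witness is unforced, the loop is not bounded.
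\end{lem}

\begin{proof}
Consider the normalized Fej\'er kernel $F(z):=n^{-2}\sum_{|t|<n}(n-|t|)z^t$. It is nonnegative on the unit circle, equals $1$ at $z=1$, vanishes at the other $n$th roots of unity, and satisfies $\sum_{\zeta^n=1}F(z/\zeta)=1$. Let $c_\zeta:=\hat d(\zeta)/\hat w(\zeta)$, with $c_\zeta:=0$ if $\hat w(\zeta)=0$, and define
\[
\Phi(z):=z^n\sum_{\zeta^n=1}F(z/\zeta)\,c_\zeta f^\tp.
\]
The coefficients are real because $c_{\bar\zeta}=\bar c_\zeta$, and the delays lie in $[1,2n-1]$. On the circle, $\Phi(z)$ is a convex combination of matrices of norm at most $r$. Also $\Phi(\zeta)=c_\zeta f^\tp$, so $\Phi(Gx-Gx')=d$.

Let $e_1$ equal $x$ for $t\ge0$ and zero before. Set $u_2=0$, $e_2=y_1=Ge_1$, $y_2=\Phi e_2$, and $u_1=e_1-y_2$. This solves~\eqref{loop}, and $x'$ gives a second solution in the same way. For $t\ge L+2n$, we have $(y_2-y_2')_t=d_t$ and $(u-u')_t=0$. Hence $\norm{u-u'}_T$ stays bounded while $\norm{y-y'}_T\to\infty$. If $x'=0$, the second solution is zero.
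\end{proof}

When the plant is close to linear, a sinusoid serves as a witness.

\begin{lem}[nearly linear case]\label{lem:linear}
Let $v\ne0$, let $f$ be a unit vector, and let $h\ne0$ be a real polynomial of degree at most $L$. Suppose every scalar signal $d$ with $\sup_t|d_t|\le1$ satisfies
\[
\bigl|f^\tp(G(dv))_0-(h*d)_0\bigr|\le\tfrac14\norm{h}.
\]
Then $G$ has an unforced witness of level $2|v|/\norm{h}$.
\end{lem}

\begin{proof}
By time-invariance, the hypothesis holds at every time. By Parseval's identity, some $\zeta$ with $\zeta^\Lambda=1$ has $|h(\zeta)|\ge\norm{h}$. Take $n=\Lambda$, $d_t=\mathrm{Re}\,\zeta^t$, and $x=dv$. Then $\hat d$ vanishes except at $\zeta$ and $\bar\zeta$, where $|\hat d|\ge n/2$. At those points, $|\hat w|\ge\norm{h}|\hat d|-n\norm{h}/4\ge\norm{h}|\hat d|/2$.
\end{proof}

\subsection{Worst-case signals for Theorem~\ref{thm:main}}

A nonlinear plant can move energy from one frequency to another, as $G_L$ does. To satisfy~\eqref{witness}, the input must be weak wherever the output is weak, but changing the input also changes the output. The next two lemmas resolve this circularity.

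\begin{lem}[incremental witness]\label{lem:inc}
Every plant with memory $L$ and $\norm{G}_\Delta=1$ has a witness of level $2^{18}\Lambda^9\delta^L$.
\end{lem}

\begin{proof}
We extract from the Jacobians of $G$ a matrix whose memory splits between an input side and an output side, as it does for $G_L$. Brouwer's theorem and~\eqref{boyd} then give an input that is a bounded multiple of its own output. The details are in Appendix~\ref{app:inc}.
\end{proof}

\begin{lem}[unforced witness]\label{lem:plain}
Every plant with memory $L$ and $\norm{G}=1$ has an unforced witness of level $2^{30}\Lambda^78^L$.
\end{lem}

\begin{proof}
We find a second difference of $G$ that is unchanged when the inputs are extended far enough away, and use the extensions to shape the input spectra. The details are in Appendix~\ref{app:plain}.
\end{proof}

Multiplying $G$ by $c>0$ divides the level of a witness by $c$. Lemmas~\ref{lem:interp}, \ref{lem:inc}, and~\ref{lem:plain} therefore give the upper bounds in (i) and (ii), which completes the proof of Theorem~\ref{thm:main}.

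\section{Extension to periodic uncertainty}\label{sec:periodic}

We imposed both causality and time-invariance on the linear uncertainty of~\cite{cl}. Only the second is responsible for the loss. Call $\Phi$ \emph{$N$-periodic} if it commutes with the delay $z^N$. Define $\rho^N$ and $\rho_\Delta^N$ as before, with $\Phi$ ranging over causal linear $N$-periodic systems.

\paragraph{Causality.}
Let $x,x'$ be supported in $[0,N-L)$ with $w:=Gx-Gx'\ne0$. Divide time into blocks of length $N$, and let $\Phi$ send the input $e$ on one block to the output $(x-x')\langle w,e\rangle/\norm{w}^2$ on the next. This $\Phi$ is strictly causal and has gain $\norm{x-x'}/\norm{w}$. It maps the periodic extension of $w$ to that of $x-x'$, so the last paragraph of the proof of Lemma~\ref{lem:interp} applies. For plants with finite memory and finite nonzero gain, both versions of the small-gain test are therefore exact once arbitrary periods are allowed. This is the repetition idea of~\cite{shamma}.

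\paragraph{Period.}
Because Theorem~\ref{thm:main} does not depend on dimensions, it also tells us how long the period must be.

\begin{cor}
For $N\ge1$, items (i) and (ii) of Theorem~\ref{thm:main} hold for $\rho_\Delta^N$ and $\rho^N$, with $L$ replaced by $\lceil L/N\rceil$ in the upper bounds. Item (iii) holds with the lower bound $\frac14\delta^{\lfloor L/N\rfloor}$. In particular, either worst-case ratio stays bounded as $L\to\infty$ if and only if $L/N$ stays bounded.
\end{cor}

\begin{proof}
Grouping samples into blocks of length $N$ turns $G$ into a plant with memory $\lceil L/N\rceil$ and the same gains. A strictly causal LTI system on blocks is a strictly causal $N$-periodic system on samples, which gives the upper bounds.

For the lower bound, let $K=\lfloor L/N\rfloor$. If $K=0$, the identity plant suffices. Otherwise, replace $p(z),q(z)$ in $G_K$ by $p(z^N),q(z^N)$. The new plant has memory at most $L$ and acts as $G_K$ on each residue class modulo $N$, so its gains are those of $G_K$. Its filters commute with every linear $N$-periodic $\Phi$, so the argument of Section~\ref{sec:example} again gives margins of at least $\frac12$.
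\end{proof}

\section{Conclusion}

For nonlinear plants with finite memory, the linear destabilizer in the converse small-gain theorem can be made causal at no cost. Making it time-invariant costs a worst-case factor exponential in the memory. In the incremental setting, the base is Boyd's constant $\delta$.

For ordinary gains, our bounds place the base between $\delta$ and $8$. The incremental proof perturbs the reference trajectory by arbitrarily large amounts, which is not possible when that trajectory must be zero. We do not know whether the two bases are equal.

\appendix
\section{Proofs for worst-case signals}

\subsection{Proof of Lemma~\ref{lem:inc}}\label{app:inc}

We start with the step that produces the constant $\delta$.

\begin{lem}[fixed-point lemma]\label{lem:fixed}
Let $-L\le i\le j\le0$, and let $B=(B_{ts})_{t,s\in\Z}$ be a real matrix with finitely many nonzero entries. Suppose that
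\begin{enumerate}
\item row $t$ vanishes unless $t\in[j,i+L]$;
\item $B_{0s}=0$ unless $s\in[i,j]$, and $\beta:=\max_s|B_{0s}|>0$.
\end{enumerate}
Then there is a nonzero real scalar signal $d$, supported in $[-2L,L]$, such that
\[
|d(z)|\le\frac{\Lambda\delta^L}{\beta}\,|(Bd)(z)|\qquad\text{for all }|z|=1.
\]
\end{lem}

\begin{proof}
Set $q(z):=\sum_sB_{0s}z^{-s}$. Then $\norm{q}_\infty\ge\beta$, and $(Bd)_0$ is the constant coefficient of $qd$. Let $\mathcal A$ be the affine space of real signals $p$ supported in $[j,i+L]$ with $p_0=1$. For $p\in\mathcal A$, both $z^{-j}p$ and $z^jq$ are nonzero polynomials, and their product $pq$ has degree at most $L$. Define
\[
\xi_p(z):=\frac{(pq)(1/z)}{\norm{pq}^2}.
\]
The constant coefficient of $q\xi_pp$ is $1$, so $p\mapsto B(\xi_pp)$ is a continuous map from $\mathcal A$ to itself. Using $\norm{pq}_\infty^2\le\Lambda\norm{pq}^2$ and then~\eqref{boyd},
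\begin{equation}\label{xi}
\norm{\xi_p}_\infty\le\frac{\Lambda}{\norm{pq}_\infty}\le\frac{\Lambda\delta^L}{\beta\norm{p}_\infty}.
\end{equation}
Thus $\norm{\xi_pp}\le\Lambda\delta^L/\beta$, and the map has bounded range. By Brouwer's theorem, it has a fixed point $p$. The signal $d:=\xi_pp$ is supported in $[j-L,i+L]$ and satisfies $Bd=p\ne0$. Since $\norm{p}_\infty\ge p_0=1$, the desired inequality follows from~\eqref{xi}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inc}]
Since $\norm{G}_\Delta=1$, the function $g$ is $1$-Lipschitz. For unit vectors $f,v$, write $\psi(x):=f^\tp(Gx)_0$, and call
\[
\frac{\psi(x+\tau vz^s)-\psi(x)}{\tau},\qquad\tau\ne0,\quad s\in[-L,0],
\]
a \emph{slope in direction $s$} on the line $x+\R vz^s$. We can fix $f,v$ so that some slope exceeds $1/(2\Lambda)$. Otherwise $g$ would be $1/(2\Lambda)$-Lipschitz in each argument, which would give $\norm{G}_\Delta\le\frac12$. Let $\omega$ be the supremum of the difference between two slopes on a common line.

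\paragraph{Special case: $\omega\le1/(16\Lambda^2)$.}
On two parallel lines, the slopes with a common step $\tau$ from fixed base points differ by $O(1/\tau)$, because $\psi$ is Lipschitz. Letting $\tau\to\infty$ shows that any two slopes in the same direction differ by at most $2\omega$. For $k\in[0,L]$, let $h_k$ be a slope in direction $-k$, choosing one of them to exceed $1/(2\Lambda)$. If $\sup_t|d_t|\le1$, then changing one sample at a time gives
\[
|\psi(dv)-(h*d)_0|\le2\omega\Lambda\le\frac1{8\Lambda}\le\tfrac14\norm{h}.
\]
Lemma~\ref{lem:linear} yields a witness of level $4\Lambda$. From now on, assume $\omega>1/(16\Lambda^2)$.

\paragraph{Smoothing.}
Let $\partial_s$ denote the derivative in the direction $vz^s$. Call a signal \emph{regular} if $g$ is differentiable at each of its windows. For regular $x$, define $J(x)_{ts}:=\partial_sf^\tp(Gx)_t$. These entries have modulus at most $1$ and vanish unless $s\in[t-L,t]$.

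Let $Z$ be a signal of independent standard Gaussian vectors, and let $\eta>0$. By Rademacher's theorem, $x+\eta Z$ is almost surely regular. The functions $\Psi_t(x):=\E f^\tp(G(x+\eta Z))_t$ are smooth and $1$-Lipschitz in the window at time $t$, and dominated convergence gives
\[
K(x)_{ts}:=\partial_s\Psi_t(x)=\E\,J(x+\eta Z)_{ts}.
\]
For small $\eta$, the function $\Psi_0$ still has two slopes on a common line that differ by more than $1/(16\Lambda^2)$. Fix such an $\eta$. By the mean value theorem, there are a signal $x^0$, a time $c\in[-L,0]$, and a step $\tau_0$ such that
\begin{equation}\label{large}
|(DK)(x^0)_{0c}|>\frac1{16\Lambda^2},\qquad\text{where }(DH)(x):=H(x+\tau_0vz^c)-H(x).
\end{equation}

\paragraph{Splitting the memory.}
For $R>0$, define the averaging operators
\[
(E_sH)(x):=\frac1R\int_0^RH(x+\tau vz^s)\,d\tau,
\]
which commute with each other and with $D$. For $-L\le i<c<j\le0$, taking each range separately, set
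\begin{align*}
A_i&:=E_{-L}\cdots E_{i-1}(I-E_i), & A_c&:=E_{-L}\cdots E_{c-1},\\
A_j'&:=(I-E_j)E_{j+1}\cdots E_0, & A_c'&:=E_{c+1}\cdots E_0,
\end{align*}
where empty products equal $I$. The sums $\sum_{i=-L}^cA_i$ and $\sum_{j=c}^0A_j'$ both telescope to $I$. There are at most $\Lambda^2$ pairs $i\le c\le j$. By~\eqref{large}, one of them gives a matrix
\[
B^R:=(A_iA_j'DK)(x^0)\qquad\text{with}\qquad|B^R_{0c}|\ge\frac1{16\Lambda^4}.
\]

The operator $A_iA_j'D$ annihilates any function that does not depend on $x_i$, and any function that does not depend on $x_j$. Row $t$ of $K$ depends only on the samples in $[t-L,t]$. Hence row $t$ of $B^R$ vanishes unless $t\in[j,i+L]$.

If $s\in[-L,0]\setminus[i,j]$, then $A_iA_j'$ contains the factor $E_s$. Since $|D\Psi_0|\le|\tau_0|$,
\[
|(E_sD\,\partial_s\Psi_0)(x)|=\frac{|(D\Psi_0)(x+Rvz^s)-(D\Psi_0)(x)|}{R}\le\frac{2|\tau_0|}{R}.
\]
The other factors increase this bound by at most a factor of $4$, so $|B^R_{0s}|\le8|\tau_0|/R$.

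Each $B^R$ is the integral of regular Jacobians $J(x)$ against a signed measure of total variation at most $8$, and its nonzero entries lie in a fixed finite set. Along some sequence $R\to\infty$, the pair $(i,j)$ is constant and $B^R$ converges to a matrix $B$. This matrix satisfies the hypotheses of Lemma~\ref{lem:fixed} with $\beta\ge1/(16\Lambda^4)$. The resulting signal $d\ne0$ satisfies, for all $|z|=1$,
\begin{equation}\label{dom}
|d(z)|\le16\Lambda^5\delta^L|(Bd)(z)|\le128\Lambda^5\delta^L\sup_{x\text{ regular}}|(J(x)d)(z)|.
\end{equation}

\paragraph{Forming one periodic experiment.}
The signals $J(x)d$ form a bounded set and are supported in $[-2L,2L]$. Their span has dimension $k$ with $1\le k\le4\Lambda$. Choose $k$ of them, say $w^a=J(x^a)d$ for $a=1,\dots,k$, whose determinant in this span has at least half the supremal modulus. By Cramer's rule, every $J(x)d$ is a combination of the $w^a$ with coefficients of modulus at most $2$. So~\eqref{dom} implies
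\begin{equation}\label{dom2}
|d(z)|\le256\,k\Lambda^5\delta^L\mu(z),\qquad\mu(z):=\max_a|w^a(z)|.
\end{equation}

Let $n:=5\Lambda k$ and $t_a:=5\Lambda a$. The intervals $t_a+[-3L,2L]$ are disjoint modulo $n$. Let $x'$ be an $n$-periodic signal that agrees with $x^a$, delayed by $t_a$, on the $a$th interval. For $s_1,\dots,s_k\in[-1,1]$, let $b$ and $w$ be the $n$-periodic extensions of $\sum_as_az^{t_a}d$ and $\sum_as_az^{t_a}w^a$. Every window that meets the support of $b$ lies inside one of these intervals modulo $n$, where it is a window of a regular signal. Therefore,
\begin{equation}\label{deriv}
\varepsilon^{-1}f^\tp\bigl(G(x'+\varepsilon bv)-Gx'\bigr)\to w\qquad\text{as }\varepsilon\to0.
\end{equation}

Draw the $s_a$ independently and uniformly. Fix $z$ with $z^n=1$ and $\mu(z)>0$, and condition on all coefficients except one whose index attains $\mu(z)$. The event $|\hat w(z)|<\mu(z)/(2n)$ confines that coefficient to an interval of length at most $1/n$, so it has probability at most $1/(2n)$. By a union bound, there are nonzero $s_a$ for which $|\hat w(z)|\ge\mu(z)/(2n)$ at all $n$ roots. Then $b\ne0$, and~\eqref{dom2} gives
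\[
|\hat b(z)|\le k|d(z)|\le512\,k^2n\Lambda^5\delta^L|\hat w(z)|\le163840\,\Lambda^9\delta^L|\hat w(z)|.
\]
There are finitely many roots, $\hat w\ne0$ wherever $\hat b\ne0$, and $163840<2^{18}$. By~\eqref{deriv}, the signals $x'+\varepsilon bv$ and $x'$ form a witness of level $2^{18}\Lambda^9\delta^L$ for small $\varepsilon>0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plain}}\label{app:plain}

Here we cannot rescale an experiment, so we randomize its position in time. This requires an elementary estimate of the kind discussed in~\cite{myerson}.

\begin{lem}\label{lem:roots}
Let $n\ge3$ be odd. The sums of two different unordered pairs of $n$th roots of unity are at distance at least $4/n^2$.
\end{lem}

\begin{proof}
Since $n$ is odd, the pairs can be written as $\{\eta\zeta,\eta/\zeta\}$ and $\{\eta'\zeta',\eta'/\zeta'\}$ using $n$th roots of unity. Their sums are $2\eta\,\mathrm{Re}\,\zeta$ and $2\eta'\,\mathrm{Re}\,\zeta'$. If $\eta\ne\eta'$, the distance is at least
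\[
2|\mathrm{Re}\,\zeta|\,|\mathrm{Im}(\eta/\eta')|\ge2\sin\tfrac{\pi}{2n}\sin\tfrac{\pi}{n}\ge4/n^2.
\]
If $\eta=\eta'$, then $\zeta'\ne\zeta^{\pm1}$, and the distance is $2|\mathrm{Re}\,\zeta-\mathrm{Re}\,\zeta'|\ge4\sin^2\frac\pi n\ge16/n^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plain}]
Since $\norm{G}=1$, the function $g$ is bounded on bounded sets. There are a signal $x^\star$ supported in $[-L,0]$ and a unit vector $f$ such that $\psi(x):=f^\tp(Gx)_0$ satisfies
\[
\psi(x^\star)>\frac{\sigma}{2\Lambda},\qquad\sigma:=\max_s|x^\star_s|>0,
\]
since otherwise $\norm{G}\le\frac12$. Consider all second differences
\begin{equation}\label{second}
P:=f^\tp\bigl(G(x+a+b)-G(x+a)-G(x+b)+Gx\bigr)
\end{equation}
in which $a$ is an impulse at time $i$, $b$ is an impulse at time $j\ge i$, $x$ is supported in $(i,j)$, and all samples of $a,b,x$ have norm at most $\sigma$. Such a $P$ is supported in $[j,i+L]$. Let $\nu$ be the supremum of $|P_t|$ over all these choices and all $t$.

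\paragraph{Special case: $\nu\le\sigma/(64\Lambda^4)$.}
Let $x$ be any signal with samples of norm at most $\sigma$, and let $x_I$ be its restriction to $I$, extended by zero. Telescoping gives
\[
\psi(x)=\sum_{s=-L}^0\psi(x_sz^s)+\sum_{-L\le i<j\le0}\Bigl(\psi(x_{[i,j]})-\psi(x_{[i,j)})-\psi(x_{(i,j]})+\psi(x_{(i,j)})\Bigr).
\]
The last sum has modulus at most $\binom\Lambda2\nu$. Applying this to $x^\star$, we find $s$ with $\psi(x^\star_sz^s)\ge\sigma/(4\Lambda^2)$. Set $v:=x^\star_s$ and $h_k:=\psi(vz^{-k})$ for $k\in[0,L]$, so $\norm{h}\ge\sigma/(4\Lambda^2)$.

Fix $k$ and let $\phi(\tau):=\psi(\tau vz^{-k})-\tau h_k$. Then $\phi(0)=\phi(1)=0$, and the case $i=j$ of~\eqref{second} gives $|\phi(\tau+\tau')-\phi(\tau)-\phi(\tau')|\le\nu$ for $|\tau|,|\tau'|\le1$. Let $S:=\sup_{0\le\tau\le1}|\phi(\tau)|<\infty$. For $0\le\tau\le\frac12$, doubling gives $|\phi(\tau)|\le(S+\nu)/2$, and hence $|\phi(1-\tau)|\le\nu+(S+\nu)/2$. Thus $S\le3\nu$, and taking $\tau'=-\tau$ gives $|\phi(\tau)|\le4\nu$ for $|\tau|\le1$. Consequently, whenever $\sup_t|d_t|\le1$,
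\[
|\psi(dv)-(h*d)_0|\le\Bigl(\tbinom\Lambda2+4\Lambda\Bigr)\nu\le4\Lambda^2\nu\le\tfrac14\norm{h}.
\]
Lemma~\ref{lem:linear} yields an unforced witness of level $8\Lambda^2$.

In the remaining case, fix a second difference~\eqref{second} with $\norm{P}_\infty>\sigma/(64\Lambda^4)$. After a time shift, $0=i\le j\le L$.

\paragraph{Shaping the input spectra.}
By reflecting roots of $P$ in the unit circle, we can write $|P(z)|=\kappa|Q_0(z)|$ for $|z|=1$, where $Q_0$ is a real polynomial that is a product of at most $L$ factors $1-\alpha z$ with $|\alpha|\le1$. Since $\norm{Q_0}_\infty\le2^L$, we have $\kappa\ge2^{-L}\norm{P}_\infty$.

Let $Q:=(1-z)Q_0$, and let $W$ be $Q$ times the Taylor polynomial of $1/Q$ of degree $L$. The Taylor coefficients of $1/Q$ are dominated in modulus by those of $(1-z)^{-\Lambda}$, the first $\Lambda$ of which sum to $\binom{2L+1}{L}\le4^L$. Hence $W$ is a real polynomial of degree at most $2L+1$ with
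\begin{equation}\label{W}
W(z)=1+O(z^{L+1}),\qquad W(1)=0,\qquad|W(z)|\le2\cdot8^L\frac{|P(z)|}{\norm{P}_\infty}\quad(|z|=1).
\end{equation}

Define $\tilde x:=xW(z)$, $\tilde a:=aW(1/z)$, and $\tilde b:=bW(z)$. Replacing $(x,a,b)$ by $(\tilde x,\tilde a,\tilde b)$ leaves~\eqref{second} unchanged. Indeed, for $t<j$ the signal $\tilde b$ vanishes on the window, and for $t>L$ the signal $\tilde a$ does, so the second difference is zero. For $j\le t\le L$, the window lies in $[-L,L]$, where the new and old signals agree.

Let $X^1,\dots,X^4$ be the signals $\tilde x+\tilde a+\tilde b$, $\tilde x+\tilde a$, $\tilde x+\tilde b$, and $\tilde x$, and let $Y^k:=f^\tp GX^k$. All eight signals are supported in $[-2\Lambda,4\Lambda)$. On the unit circle, $|X^k|\le2\Lambda\sigma|W|$. Combining this with~\eqref{W} and $P=Y^1-Y^2-Y^3+Y^4$, we obtain
\begin{equation}\label{four}
X^k(1)=0,\qquad|X^k(z)|\le2^8\Lambda^58^L|P(z)|,\qquad\max_k|Y^k(z)|\ge\tfrac14|P(z)|.
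\end{equation}

\paragraph{Forming one periodic experiment.}
By Bertrand's postulate, there is a prime $n$ with $240\Lambda\le n\le480\Lambda$. For $k=1,\dots,8$, draw $t_k$ independently and uniformly from $30\Lambda(k-1)+[0,24\Lambda)$. The intervals $t_k+[-2\Lambda,4\Lambda)$ are disjoint modulo $n$. Let $X$ be the $n$-periodic signal with copies of $X^k$ delayed by $t_k$ and $t_{k+4}$, for $k=1,\dots,4$.

Each $X^k$ is supported in $[-2L-1,3L+1]$, so the window at time $t$ can meet a copy only if $t$ belongs to the interval of that copy. No window meets two copies, and $w:=f^\tp GX$ therefore satisfies
\[
\hat X(z)=\sum_{k=1}^4(z^{t_k}+z^{t_{k+4}})X^k(z),\qquad
\hat w(z)=\sum_{k=1}^4(z^{t_k}+z^{t_{k+4}})Y^k(z).
\]

Fix $z\ne1$ with $z^n=1$, choose $k$ maximizing $|Y^k(z)|$, and condition on all delays other than $t_k,t_{k+4}$. Since $n$ is prime and these two delays have disjoint ranges, different choices give different unordered pairs $\{z^{t_k},z^{t_{k+4}}\}$. By Lemma~\ref{lem:roots}, at most one of the $576\Lambda^2$ choices has $|\hat w(z)|<2|Y^k(z)|/n^2$. Since $n<576\Lambda^2$, a union bound and~\eqref{four} give delays for which
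\[
|\hat w(z)|\ge\frac{|P(z)|}{2n^2}\qquad\text{whenever }z^n=1,\ z\ne1.
\]
The polynomial $P$ has at most $L$ roots, so $w\ne0$ and hence $X\ne0$. Finally, $\hat X(1)=0$, and at every other $n$th root of unity,
\[
|\hat X(z)|\le2^{11}\Lambda^58^L|P(z)|\le2^{12}n^2\Lambda^58^L|\hat w(z)|\le2^{30}\Lambda^78^L|\hat w(z)|.
\]
Thus $X$ gives an unforced witness of the required level.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{boyd}
D.~W. Boyd. Two sharp inequalities for the norm of a factor of a polynomial. \emph{Mathematika}, 39:341--349, 1992.

\bibitem{cl}
S.~Cyrus and L.~Lessard. Generalized necessary and sufficient robust boundedness results for feedback systems. arXiv:2101.01900, 2021.

\bibitem{doyle}
J.~C. Doyle. Analysis of feedback systems with structured uncertainties. \emph{IEE Proceedings D}, 129(6):242--250, 1982.

\bibitem{kk}
S.~Z. Khong and C.-Y. Kao. Converse theorems for integral quadratic constraints. arXiv:1905.10600, 2019.

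\bibitem{ks}
S.~Z. Khong and A.~van der Schaft. The converse of the passivity and small-gain theorems for input-output maps. arXiv:1707.00148, 2017.

\bibitem{mr}
A.~Megretski and A.~Rantzer. System analysis via integral quadratic constraints. \emph{IEEE Trans. Automat. Control}, 42(6):819--830, 1997.

\bibitem{mt}
A.~Megretski and S.~Treil. Power distribution inequalities in optimization and robustness of uncertain systems. \emph{J. Math. Systems Estim. Control}, 3(3):301--319, 1993.

\bibitem{myerson}
G.~Myerson. How small can a sum of roots of unity be? \emph{Amer. Math. Monthly}, 93(6):457--459, 1986.

\bibitem{pr}
I.~E. Pritsker and S.~Ruscheweyh. Inequalities for products of polynomials I. \emph{Math. Scand.}, 104:147--160, 2009.

\bibitem{shamma}
J.~S. Shamma. The necessity of the small-gain theorem for time-varying and nonlinear systems. \emph{IEEE Trans. Automat. Control}, 36(10):1138--1147, 1991.

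\bibitem{zames}
G.~Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. \emph{IEEE Trans. Automat. Control}, 11(2):228--238, 1966.

\bibitem{zhou}
K.~Zhou, J.~C. Doyle, and K.~Glover. \emph{Robust and Optimal Control}. Prentice Hall, 1996.

\end{thebibliography}

\end{document}
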